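\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A short proof of the covering bound for finite lists of $k$-sparse split sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Mor\'an and Xu proved that every finite list of $k$-sparse split sets has covering number at least $\lfloor k/2\rfloor$. We derive their theorem from one observation: if some split sets cover the part of the unit cube where $0<w^\top(x-y)<1$, then $w$ is a linear combination of the $x$-parts of their normal vectors. The theorem follows because finitely many proper subspaces cannot contain all integer vectors. We also give a three-point proof of their result that the covering number exceeds $1$ for $k\ge3$. Finally, by a separate argument, we prove the lower bound $k-2\sqrt{k}$, which is asymptotically tight.
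\end{abstract}

\section{Introduction}

The branch-and-bound method of Land and Doig~\cite{LD} solves a mixed integer linear program (MILP) by repeatedly dividing the feasible region of its linear relaxation. For binary variables, any $\pi\in\Z^n$ and $\eta\in\Z$ give a valid division, into the points with $\pi^\top x\le\eta$ and those with $\pi^\top x\ge\eta+1$. The discarded points lie in the \emph{split set}
\[
S(\pi,\eta):=\{x\in\R^n \mid \eta<\pi^\top x<\eta+1\}.
\]
We call $\pi$ its \emph{normal}. The split set is \emph{$k$-sparse} if $\pi$ has at most $k$ non-zero entries.

Branching on single variables can force trees of exponential size~\cite{J,C}. The advantages of denser disjunctions have been studied both theoretically~\cite{BCDJ} and computationally~\cite{OM,MR,YBS}. In computations, the disjunctions often come from a list fixed in advance, such as those with coefficients in $\{-1,0,1\}$. Dey, Mor\'an and Xu~\cite{DMX} introduced the covering number to measure what is lost by such a restriction. Their main theorem is that this number grows linearly with $k$, whichever finite list is used. Theirs is the only earlier proof that we know of. In this note we give a simpler one, and then determine the asymptotic rate of growth.

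\section{Main results}

Throughout, $n\ge k\ge 1$. A collection of split sets \emph{dominates} a split set $S$ if its union contains $S\cap[0,1]^n$.

\subsection{Dominance by a single split set}

Let $\F_k$ be the list of all $k$-sparse split sets $S(\pi,\eta)$ with $\pi\in\{-1,0,1\}^n$ and $|\eta|\le k$. Each $2$-sparse split set is dominated by a single member of $\F_2$~\cite[Proposition~1]{DMX}. For larger $k$, no finite list has this property.

\begin{theorem}[{\cite[Theorem~2]{DMX}}]\label{thm:single}
Let $k\ge3$ and let $\F$ be a finite list of $k$-sparse split sets. Then some $k$-sparse split set is not dominated by any single member of $\F$.
\end{theorem}

The proof in~\cite{DMX} determines the coefficients of a split set that would dominate infinitely many members of a certain family. Section~\ref{sec:single} instead exhibits three points that lie in a common $3$-sparse split set, but in no common member of $\F$.

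\subsection{Lower bound on the covering number}

\begin{definition}[\cite{DMX}]
For a finite list $\F$ of $k$-sparse split sets, let $\F(S)$ be the least size of a sublist that dominates $S$, or $\infty$ if there is none. The \emph{covering number} $C(\F)$ is the maximum of $\F(S)$ over all $k$-sparse split sets $S$.
\end{definition}

Our main purpose is to give a short proof of the following theorem.

\begin{theorem}[{\cite[Theorem~3]{DMX}}]\label{thm:main}
Every finite list $\F$ of $k$-sparse split sets satisfies $C(\F)\ge\lfloor k/2\rfloor$.
\end{theorem}

We keep two ideas from~\cite{DMX}: grouping the variables into $m$ pairs, and moving away from a vertex of the cube in a direction orthogonal to the given normals. The split sets used there are, after complementing $y$, the sets $0<w^\top(x-y)<1$ with $w=(\theta,\theta^2,\dots,\theta^m)$. The argument there is asymptotic. It extracts $p$ split sets that dominate for infinitely many $\theta$, restates dominance in terms of the $2^p$ cells of their complement, and controls a sign through the leading term of a polynomial as $\theta\to\infty$.

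We replace these steps by an exact necessary condition for dominance, valid for every $w$: the vector $w$ must lie in the span of the $x$-parts of the normals. No limit is needed, because the direction is chosen after $w$ and can simply be given the right sign. No cells are needed, because every normal takes an integer value at the uncovered point. See Section~\ref{sec:main} for the proof.

\subsection{An asymptotically tight bound, and $\{-1,0,1\}$-disjunctions}

Every point of $S(\pi,\eta)$ has a fractional coordinate in the support of $\pi$. So the sets $0<x_i<1$ with $\pi_i\neq0$ dominate $S(\pi,\eta)$, and $C(\F_k)\le k$. This leaves a gap of a factor of two, which the next result closes asymptotically. To our knowledge it is new.

\begin{theorem}\label{thm:sharp}
Every finite list $\F$ of $k$-sparse split sets satisfies $C(\F)\ge k-2\lfloor\sqrt{k}\rfloor$.
\end{theorem}

See Section~\ref{sec:sharp} for the proof. The three proofs are independent of one another and use no outside results.

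\section{Conclusions}

The split sets that are hard for a given list need no special growth in their coefficients. The proof of Theorem~\ref{thm:main} shows that almost every weight vector $w$ gives one. It also provides such a $w$ whose entries are bounded in terms of the length of the list alone.

Dey, Mor\'an and Xu ask whether $\F_k$ has the smallest covering number among finite lists. By Theorem~\ref{thm:sharp}, it is optimal up to an additive term of $2\sqrt k$, and so is the list of single-variable disjunctions. We do not settle the exact question.

\section{Proof of Theorem~\ref{thm:single}}\label{sec:single}

In all three proofs, coordinates of a point that are not mentioned are set to $0$. The corresponding entries of the normals then play no role, and we omit them.

\begin{proof}
Let $M$ be a positive integer that bounds the absolute values of the entries of all normals in $\F$. The split set $1<x_1+x_2+3Mx_3<2$ contains the points
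\[
(1,\tfrac12,0),\qquad(\tfrac12,1,0),\qquad(0,0,\tfrac1{2M})
\]
of the cube. Suppose that $S(\pi,\eta)\in\F$ contains all three. At the first two points $2\pi^\top x$ is an integer, so it equals $2\eta+1$. Adding these two equations gives $3(\pi_1+\pi_2)=2(2\eta+1)$, so $3$ divides $2\eta+1$. At the third point $|\pi^\top x|\le\frac12$, so $\eta\in\{-1,0\}$ and $2\eta+1=\pm1$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $m=\lfloor k/2\rfloor$; we may assume $m\ge1$. For $w\in\Z^m$, consider the $k$-sparse split set
\[
S_w:=\{(x,y)\in\R^m\times\R^m\mid 0<w^\top(x-y)<1\}.
\]

\begin{lemma}\label{lem:span}
If split sets with normals $(a^1,b^1),\dots,(a^p,b^p)\in\Z^m\times\Z^m$ dominate $S_w$, then $w$ lies in the linear span of $a^1,\dots,a^p$.
\end{lemma}

\begin{proof}
Otherwise some $d\in\R^m$ is orthogonal to every $a^i$ and has $w^\top d>0$. Scale $d$ so that $w^\top d<1$ and $\|d\|_\infty<1$. Rounding coordinatewise, put
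\[
x=d-\lfloor d\rfloor\in[0,1]^m,\qquad y=-\lfloor d\rfloor\in\{0,1\}^m .
\]
Since $x-y=d$, the point $(x,y)$ lies in $S_w$. It lies in none of the given split sets, because $(a^i)^\top x+(b^i)^\top y=(a^i+b^i)^\top y$ is an integer for every $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each sublist of $\F$ with fewer than $m$ members, the vectors $a^i$ span a proper subspace of $\R^m$. A proper subspace contains at most $N^{m-1}$ points of $\{1,\dots,N\}^m$, since on it some coordinate is determined by the others. So if $N$ exceeds the number of sublists, some $w\in\{1,\dots,N\}^m$ lies in none of these subspaces. By Lemma~\ref{lem:span}, $\F(S_w)\ge m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

The factor of two in Theorem~\ref{thm:main} arises because each $x_i$ has its own partner $y_i$. Here we arrange the $x_i$ in a square array and use only one partner for each row and each column. For this we return to the geometric weights and the leading-term argument of~\cite{DMX}.

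\begin{proof}
Let $q=\lfloor\sqrt k\rfloor$ and $m=k-2q$; we may assume $m\ge1$. Since $k\le q^2+2q$, we have $m\le q^2$. Write $1,\dots,m$ row by row into a $q\times q$ array, and let $r(i)$ and $c(i)$ be the row and column of $i$. For a positive integer $\theta$ and $(x,y,z)\in\R^m\times\R^q\times\R^q$, let
\begin{equation}\label{eq:f}
f_\theta(x,y,z):=\sum_{i=1}^m\theta^i\,\bigl(x_i-y_{c(i)}-z_{r(i)}\bigr).
\end{equation}
Then $T_\theta:=\{0<f_\theta<1\}$ is a $k$-sparse split set. Fix a sublist $\G$ of $\F$ with fewer than $m$ members. We show that $\G$ fails to dominate $T_\theta$ for all sufficiently large $\theta$. This suffices, as there are only finitely many sublists.

Choose a non-zero $d\in\R^m$ orthogonal to the $x$-parts of the normals in $\G$. Scale it so that $\|d\|_\infty<1$ and its last non-zero entry $d_j$ is positive, and let $h=r(j)$. Define a binary point $v=(x,y,z)$, independent of $\theta$, as follows.
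\begin{itemize}
\item If $r(i)\le h$, set $x_i=-\lfloor d_i\rfloor$.
\item If $r(i)=h$, set $y_{c(i)}=x_i$. Set any remaining entries of $y$ to $0$.
\item If $r(i)>h$, set $x_i=y_{c(i)}$.
\item Set $z_s=1$ for $s<h$, and $z_s=0$ for $s\ge h$.
\end{itemize}
The point $v'=(x+d,y,z)$ also lies in the cube: if $r(i)\le h$ then $x_i+d_i$ is the fractional part of $d_i$, and if $r(i)>h$ then $d_i=0$.

At $v$, the coefficient of $\theta^i$ in~\eqref{eq:f} is at most $0$ when $r(i)<h$, and equals $0$ when $r(i)\ge h$. Hence $f_\theta(v)\le0$. At $v'$, the coefficient of $\theta^i$ equals $d_i$ for every $i\ge j$. So $f_\theta(v')$ is a polynomial in $\theta$ with leading term $d_j\theta^j$, and it is positive for all sufficiently large $\theta$. For such $\theta$, the segment from $v$ to $v'$ meets $T_\theta$. Every normal in $\G$ takes a constant integer value on this segment, so no member of $\G$ meets it. Thus $\G$ does not dominate $T_\theta$.
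\end{proof}

\end{document}
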